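\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\He}{\mathrm{He}}
\newcommand{\F}{\mathrm F}

\title{\bf A Hermite Staircase for the Matrix--Vector Complexity of Clustering Gaussian Multi-Layer Networks with Unknown Layer Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized spectral methods for multi-layer networks work by multiplying layers with vectors. We determine, up to a factor $\log n$, how many such products are needed when it is unknown which layers are assortative. Our model has $n$ nodes, two communities, and $L\to\infty$ Gaussian-weighted layers of equal strength $\kappa$. Let $h_\ell$ be the largest zero of the Hermite polynomial of degree $\ell+1$. Suppose that $\kappa\sqrt L$ has a limit in $(1/h_\ell,1/h_{\ell-1})$ and that $L^\ell\le n^{1/20}$. Then a new block Krylov algorithm clusters consistently with $O(L^\ell\log n)$ products, while no adaptive algorithm with $o(L^\ell)$ products beats random guessing. The cost therefore jumps by a power of $L$ at $\kappa\sqrt L=1,\ 1/\sqrt3,\ 1/\sqrt{3+\sqrt6},\dots$. Squaring the layers attains the first step, and every later step improves on it. The lower bound uses no hardness conjecture. For binary layers, including very sparse ones, we prove that the same thresholds are attained in polynomial time. When $\log n\le L\le n^{1/20}$, polynomial time suffices down to $\kappa\sqrt L=18\sqrt{\log L/\log n}$. The lower bound is proved only for Gaussian weights.
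\end{abstract}

\section{Introduction}

A multi-layer network records several relations on one set of nodes. Its layers may share a community structure and still disagree about its sign: some are assortative and others disassortative. Adding them then cancels the signal. This is the \emph{layer identity} problem, and the standard remedy is to add the squares of the layers \citep{LL}.

\citet{SGCY} made this remedy scalable. They sparsify the layers and apply the block Krylov method of \citet{MM} to the debiased sum of squares. The sum is never formed, and for a fixed number of communities the eigenvectors are obtained from $O(L\log n)$ products of one layer with one vector. Their choice of squaring rests on \citet{LZZ}. Write $\kappa$ for the signal-to-noise ratio of one layer, which is of the order of its average degree when the contrast is fixed. That paper shows that recovery is statistically possible once $\kappa L\to\infty$. It also shows, assuming a low-degree conjecture, that polynomial-time algorithms need $\kappa\sqrt L\gtrsim1$ up to logarithmic factors.

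This leaves open the question behind any attempt to accelerate the method: what does a given amount of computation buy? In particular, is squaring the best use of $L\log n$ products, and can a wider sketch find communities that squaring misses? We answer these questions for two communities and layers of equal strength. There are three contributions.

First, we give a block Krylov algorithm with one column for each set of at most $\ell$ layers. For Gaussian weights and $L^\ell\le n^{1/20}$, it uses $O(L^\ell\log n)$ products and succeeds when $\kappa\sqrt L$ has a limit above $1/h_\ell$. Here $h_\ell$ is the largest zero of the Hermite polynomial $\He_{\ell+1}$. The case $\ell=1$ is a power iteration on the sum of squares.

Second, under the same restrictions, we prove that this hierarchy is optimal among all adaptive algorithms that access the layers through products. Both the thresholds and the exponents match, as shown in Table~\ref{tab}. This is our main result.

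Third, we return to binary layers. For $L^\ell\le n^{1/20}$, a cycle count attains the same thresholds in polynomial time. If $\log n\le L=n^{o(1)}$, it succeeds at densities for which $\kappa\sqrt L\to0$. In this range the scale $1/\sqrt L$ is therefore not the polynomial-time threshold, even up to a constant.

\begin{table}[ht]
\centering
\caption{Products needed for Gaussian layers, up to a factor $O(\log n)$, when $L\to\infty$ and the stated number is at most $n^{1/20}$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
$\lim\kappa\sqrt L$ & $(1,\infty)$ & $(0.577\ldots,1)$ & $(0.428\ldots,0.577\ldots)$ & $(1/h_\ell,1/h_{\ell-1})$\\
\midrule
Products & $L$ & $L^2$ & $L^3$ & $L^\ell$\\
\bottomrule
\end{tabular}
\end{table}

The closest lower bounds concern a single spiked matrix. \citet{SER} proved that logarithmically many adaptive products are needed above the spectral threshold, and \citet{KW} treated rounds of general linear measurements. We borrow the Gaussian conditioning and truncated likelihood arguments of the former. For tensor PCA, \citet{DH} proved memory--time trade-offs, and arXiv:2612.43030 proves adaptive query bounds in which the cost is a power of the signal strength. None of these results has the sequence of thresholds found here.

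Indexing vectors by subsets is the idea of the Kikuchi hierarchy for tensor PCA \citep{WEM,Has}. We apply it to the layers alone, which keeps the block size independent of $n$. The eigenvalue of a Hamming ball is a classical extremal quantity \citep{FT,BLL}. Those works optimize over subsets of the cube, whereas an algorithm may use any subspace of functions on the cube. We handle this with a dual polynomial, in the spirit of the linear programming method of \citet{Del}.

Section~\ref{sec:pre} defines the models. Section~\ref{sec:alg} describes the algorithms, and Section~\ref{sec:thm} states the theorems. Section~\ref{sec:con} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\emph{Notation:} We write $|\cdot|$ for the Euclidean norm or the size of a set. The spectral norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_\F$, and $\sigma_{\min}$ is the least singular value. For $\tau\in\{\pm1\}^L$ and $S\subseteq[L]$, let $\tau^S=\prod_{l\in S}\tau_l$. The symmetric difference of $S$ and $\{l\}$ is $S\triangle l$. Limits are taken as $n\to\infty$, and ``with high probability'' means with probability tending to one.

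The labels $x\in\{\pm1\}^n$ are uniformly random. The layer identities $\tau\in\{\pm1\}^L$ are unknown. The other parameters are known. The misclassification rate of $\hat x\in\{\pm1\}^n$ is
\[
\mathcal L(\hat x,x)=\tfrac12\big(1-|\langle\hat x,x\rangle|/n\big).
\]
An estimator is \emph{consistent} if $\mathcal L\to0$ in probability, and \emph{trivial} if $\mathcal L\to1/2$ in probability.

In the \emph{binary model}, the edges are conditionally independent and
\begin{equation}\label{bin}
A_{l,ij}\sim{\rm Bernoulli}\big(\rho(1+\theta\tau_lx_ix_j)\big),\qquad i<j,
\end{equation}
where $0<\rho\le1/2$ and $0<\theta\le1$. \citet{LZZ} study $\theta=1/2$ with exactly balanced labels and identities. Put $Y_{l,ij}=(A_{l,ij}-\rho)/\sqrt{n\rho(1-\rho)}$, $Y_{l,ii}=0$, and $\kappa=n\rho\theta^2/(1-\rho)$. For $i\ne j$,
\begin{equation}\label{mom}
\E[Y_{l,ij}\mid x]=\frac{\sqrt\kappa\,\tau_lx_ix_j}{n},\qquad
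\E[Y_{l,ij}^2\mid x]=\frac{1+\theta'\tau_lx_ix_j}{n},
\end{equation}
where $\theta'=\theta(1-2\rho)/(1-\rho)\in[0,1]$.

The \emph{Gaussian model} is the weighted counterpart
\begin{equation}\label{gau}
Y_l=\tau_l\sqrt\kappa\,\frac{xx^\top}{n}+G_l,\qquad l\in[L].
\end{equation}
The $G_l$ are independent GOE matrices, with off-diagonal variance $1/n$ and diagonal variance $2/n$. An \emph{algorithm with $Q$ products} chooses pairs $(l_t,v_t)\in[L]\times\R^n$ for $t=1,\dots,Q$, receives $Y_{l_t}v_t$ after each choice, and outputs $\hat x$. Its choices may depend on all previous answers and on private randomness. Its other computation and its memory are unrestricted.

The Hermite polynomials are given by $\He_0=1$, $\He_1(g)=g$ and $\He_{j+1}=g\He_j-j\He_{j-1}$. The largest zeros $h_\ell$ of $\He_{\ell+1}$ are $h_0=0$, $h_1=1$, $h_2=\sqrt3$, $h_3=\sqrt{3+\sqrt6}$, and so on. We set $1/h_0=\infty$.

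For $L\ge2$ and $1\le\ell\le L$, let $\cH=\{S\subseteq[L]:|S|\le\ell\}$ and $H=|\cH|$. Two sets are adjacent if they differ in one element. Let $M$ be the adjacency matrix of $\cH$, let $\Lambda=\Lambda_\ell(L)$ be its largest eigenvalue, and let $p$ be its positive unit eigenvector. Lemma~\ref{ball} shows that $\Lambda_\ell(L)/\sqrt L\to h_\ell$ for fixed $\ell$.

\section{Krylov iteration over sets of layers}\label{sec:alg}

\subsection{Widening the sketch}

Multiplying a vector by $Y_l$ multiplies its overlap with $x$ by $\tau_l\sqrt\kappa$. After several products, the sign of the overlap is $\tau^S$ times the initial sign, where $S$ is the set of layers used an odd number of times. Vectors with the same $S$ can therefore be added without knowing $\tau$.

Squaring keeps only the sets with $|S|\le1$. We keep all $S\in\cH$ and combine neighbouring columns with the weights
\[
\omega_{S,S'}=\sqrt{\frac{p_{S'}}{\Lambda p_S}},\qquad\text{so that}\qquad\sum_{S'\text{ adjacent to }S}\omega_{S,S'}^2=1.
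\]
The noise level then stays fixed, and the squared overlap grows at rate $\kappa\Lambda$ per step. Once the overlap is large enough, it reveals every $\tau_l$, and the layers can be added with the correct signs. Algorithm~\ref{alg} gives the details. There $U_j(S)$ denotes the column of $U_j$ indexed by $S$.

\begin{algorithm}[ht]
\caption{Krylov iteration over sets of layers}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Layers $Y_1,\dots,Y_L$, strength $\kappa$, and radius $\ell$ with $\kappa\Lambda>1$.
\STATE Let $q$ be the least even integer with $(\kappa\Lambda)^{q/2}\ge n^{1/3}$.
\STATE Draw $\tilde U_0\in\R^{n\times\cH}$ with i.i.d.\ $N(0,1/n)$ entries. Set $U_0=\tilde U_0(\tilde U_0^\top\tilde U_0)^{-1/2}$.
\FOR{$j=1$ to $q$}
\STATE Let $P_j$ project onto the orthogonal complement of the columns of $U_0,\dots,U_{j-1}$.
\STATE For $S\in\cH$, set $\tilde U_j(S)=P_j\sum_{l:\,S\triangle l\in\cH}\omega_{S,S\triangle l}\,Y_lU_{j-1}(S\triangle l)$.
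\STATE Set $U_j=\tilde U_j(\tilde U_j^\top\tilde U_j)^{-1/2}$.
\ENDFOR
\STATE \textbf{Identities:} Set $u=U_q(\emptyset)$ and $\hat\tau_l={\rm sign}(u^\top Y_lu)$.
\STATE \textbf{Clustering:} Run $\lceil\log n\rceil$ power iterations on $\sum_l\hat\tau_lY_l$ from a Gaussian vector.
\STATE \textbf{Output:} The signs $\hat x$ of the last iterate.
\end{algorithmic}
\end{algorithm}

\paragraph{Time complexity.} Each round uses at most $4L^\ell$ products. If $\kappa\Lambda$ is bounded away from one, the total is $O(L^\ell\log n)$. Orthogonalization adds $O(nL^{2\ell}\log^2n)$ arithmetic operations.

\subsection{Binary layers}\label{sec:cyc}

For sparse binary layers we estimate the identities from signed cycles. Cycle counts in block models go back to \citet{MNS}. We compute ours by colour coding \citep{AYZ}, as \citet{HS} do for self-avoiding walks.

Fix $\epsilon>0$, and let $t\ge3$ be the least odd integer with $(1+\epsilon)^t\ge\sqrt n$. Split $[n]$ as evenly as possible into $k=\max\{2t,\lceil20t^2/\log n\rceil\}$ colour classes. Let $\mathcal C$ be the set of sequences $(i_1,\dots,i_t)$ of nodes with distinct colours, and put $i_0=i_t$. Let $\mathcal W_l$ be the set of words $w\in[L]^t$ for which the walk $S_0=\emptyset$, $S_s=S_{s-1}\triangle w_s$ stays in $\cH$ and ends at $\{l\}$. Define
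\begin{equation}\label{Z}
Z_l=\sum_{i\in\mathcal C}\ \sum_{w\in\mathcal W_l}\ \prod_{s=1}^tY_{w_s,\,i_{s-1}i_s},\qquad\hat\tau_l={\rm sign}(Z_l).
\end{equation}
Then maximize $\langle\sum_l\hat\tau_lY_l,X\rangle$ over $X\succeq0$ with unit diagonal, as in \citet{GV}. Output the signs of a leading eigenvector of the maximizer.

\paragraph{Time complexity.} Dynamic programming computes $Z_l$. A state consists of the first node, the current node, the set of colours used, and the current $S\in\cH$. There are $n^22^kH$ states, and $k=O_\epsilon(\log n)$. The time is thus polynomial in $n$ whenever $H$ is.

\section{Consistency and optimality}\label{sec:thm}

The first theorem gives the number of products in two regimes. Its upper bounds hold for every $\tau$. Its lower bounds hold for uniformly random $\tau$, and hence also in the worst case.

\begin{theorem}\label{main}
Consider the Gaussian model \eqref{gau} with $L\to\infty$, and put $\gamma=\kappa\sqrt L$.
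\begin{enumerate}
\item[(i)] Fix $\ell\ge1$. Suppose that $L^\ell\le n^{1/20}$ and that $\gamma$ converges to a limit in $(1/h_\ell,1/h_{\ell-1})$. Then Algorithm~\ref{alg} is consistent and uses $O(L^\ell\log n)$ products. Every algorithm with $o(L^\ell)$ products is trivial.
\item[(ii)] There is an absolute constant $c>0$ with the following property. Suppose that $L^{-1/4}\le\gamma\le c$ and $L^{9/\gamma^2}\le n^{1/20}$. Then Algorithm~\ref{alg} with $\ell=\lceil8/\gamma^2\rceil$ is consistent and uses $O(L^{9/\gamma^2}\log n)$ products. Every algorithm with at most $L^{c/\gamma^2}$ products is trivial.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
Suppose that $L^2\le n^{1/20}$ and $L/\log n\to\infty$. The budget $O(L\log n)$ used by \citet{SGCY} is then $o(L^2)$. Theorem~\ref{main} shows that $\gamma=1$ is the exact threshold for this budget in the Gaussian model, and that iterating the sum of squares attains it. No nonlinear iteration lowers the threshold until the budget reaches order $L^2$. With $O(L^2\log n)$ products it falls by a factor $\sqrt3$.
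\end{remark}

\begin{remark}\rm
The lower bound has two parts. As long as the overlaps are small, the answers reveal almost nothing about $\tau$. The overlaps then solve a linear system whose coefficients are essentially independent of $\tau$. Next, a system of dimension $o(L^\ell)$ is nearly singular for only a vanishing fraction of the $\tau$, unless $\gamma h_{\ell-1}$ is asymptotically at least one. The Hermite zeros enter this second step through Gauss quadrature. In the upper bound they enter through the spectrum of $\cH$.
\end{remark}

The second theorem concerns the binary model and places no lower bound on the degree of an individual layer.

\begin{theorem}\label{binary}
Fix $\epsilon>0$. In the binary model \eqref{bin}, suppose that $L^\ell\le n^{1/20}$ and $\kappa\Lambda_\ell(L)\ge1+\epsilon$, where $\ell$ may depend on $n$. For every $\tau$, the procedure of Section~\ref{sec:cyc} runs in time $n^{O_\epsilon(1)}$ and returns $\hat\tau=\tau$ with high probability. If also $\kappa L\to\infty$, it is consistent.
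\end{theorem}

\begin{corollary}\label{cor}
In the binary model, suppose that $\log n\le L\le n^{1/20}$ and
\[
\kappa\sqrt L\ge18\sqrt{\log L/\log n}.
\]
Then consistent clustering is possible in polynomial time.
\end{corollary}

\begin{remark}\rm
For fixed $\theta$ we have $\kappa\asymp n\rho$. \citet{LL} require $n\rho\sqrt L\gtrsim\sqrt{\log(L+n)}$. The conditional lower bound of \citet{LZZ} applies when $n\rho\sqrt L\le\frac12(\log n)^{-1.4}$. Corollary~\ref{cor} is compatible with that bound. For polylogarithmic $L\ge\log n$, it reaches $n\rho\sqrt L\asymp\sqrt{\log\log n/\log n}$.
\end{remark}

\section{Conclusion}\label{sec:con}

For two communities and a moderate number of equally strong Gaussian layers, the cost of not knowing the layer identities is a staircase. Its steps lie at the reciprocals of the largest Hermite zeros, and each step multiplies the number of products by $L$, up to a factor $\log n$.

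We have not treated the jump points, the remaining factor $\log n$, or values of $L^\ell$ above $n^{1/20}$. The lower bound does not cover algorithms that sample entries, and it is not proved for binary layers. One exact product with a vector of very high precision reveals an entire binary layer, so that extension would have to limit the precision or count bits.

\appendix
\section*{Appendix}
Appendix~\ref{A} proves the technical lemmas. Appendix~\ref{B} proves the theorems. Appendix~\ref{C} states the standard facts that we use.

\section{Technical lemmas}\label{A}

\begin{lemma}\label{ball}
Let $L\ge2$ and $1\le\ell\le L$.
\begin{enumerate}
\item[(a)] $H\le2L^\ell$, and $\cH$ has at most $4L^\ell$ ordered adjacent pairs.
\item[(b)] $\sqrt{\ell(L-\ell+1)}\le\Lambda\le\min\{L,2\sqrt{\ell L}\}$. For fixed $\ell$, $\Lambda/\sqrt L\to h_\ell$ as $L\to\infty$.
\item[(c)] $L^{-\ell}p_\emptyset\le p_S\le p_\emptyset$ for all $S\in\cH$, and $(M^j)_{\emptyset\emptyset}\ge\Lambda^j/H$ for even $j$.
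\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use $\sum_{j\le\ell}L^j\le2L^\ell$. The number of ordered adjacent pairs is $2\sum_{j\le\ell}j\binom Lj$, and $j\binom Lj\le L^j$.

By symmetry $p_S=p_{|S|}$. On functions of $|S|$, the matrix $M$ is unitarily equivalent to the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{j(L-j+1)}$, $1\le j\le\ell$. Its last $2\times2$ block gives the lower bound in (b). Its row sums and those of $M$ give the upper bounds. After division by $\sqrt L$, the off-diagonal entries converge to $\sqrt j$. The limiting matrix has characteristic polynomial $\He_{\ell+1}$.

For $j<\ell$, the eigenvalue equation reads
\[
(L-j)(p_j-p_{j+1})=j(p_{j-1}-p_j)+(L-\Lambda)p_j.
\]
By induction $p_j$ is nonincreasing, so $p_\emptyset^2\ge1/H$. The eigenvalue equation also gives $p_j\ge p_{j-1}/\Lambda\ge p_{j-1}/L$. Finally, $(M^j)_{\emptyset\emptyset}\ge\Lambda^jp_\emptyset^2$ for even $j$.
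\end{proof}

For $\sigma\in\{\pm1\}^L$, let $e_j(\sigma)=\sum_{|S|=j}\sigma^S$. The next lemma bounds the linear term by a constant plus terms of degree at least $2\ell$.

\begin{lemma}[Dual polynomial]\label{dual}
Fix $\ell\ge1$ and $\delta>0$. There are constants $c_{2\ell},\dots,c_N$ such that, for all large $L$ and all $\sigma\in\{\pm1\}^L$,
\begin{equation}\label{dualineq}
L^{-1/2}e_1(\sigma)\le h_{\ell-1}+\delta+\sum_{j=2\ell}^Nc_jL^{-j/2}e_j(\sigma).
\end{equation}
\end{lemma}

\begin{proof}
Let $g$ be a standard normal variable. Let $\mathcal P$ be the space of polynomials of degree at most $2\ell-1$, with inner product $\E[f_1(g)f_2(g)]$. Let $\mathcal K\subseteq\mathcal P$ be the convex cone of orthogonal projections onto $\mathcal P$ of polynomials that are nonnegative on $\R$.

If $f$ lies in the dual cone of $\mathcal K$, then $\E[fr^2]\ge0$ for every polynomial $r$. Polynomials are dense in $L^2$ of the Gaussian measure weighted by $1+|f|$, so $f\ge0$ on $\R$. In particular $f$ has even degree, at most $2\ell-2$. Gauss quadrature with $\ell$ nodes (Lemma~\ref{facts}(b)) is therefore exact for $(h_{\ell-1}-g)f$, and gives $\E[(h_{\ell-1}-g)f]\ge0$.

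It follows that $y=h_{\ell-1}+\delta/2-g$ has strictly positive inner product with every nonzero element of the dual cone. By compactness, so does every point near $y$. Hence $y$ is interior to the closure of $\mathcal K$, and therefore belongs to the convex set $\mathcal K$. This means that there is a nonnegative polynomial
\[
r=y+\sum_{j=2\ell}^Nc_j'\He_j,\qquad c'_N\ne0.
\]
Its degree $N$ is even and $c'_N>0$. So $r+\delta/2$ is bounded below by a positive multiple of $(1+g^2)^{N/2}$. It stays nonnegative under small changes to its coefficients of degree at most $N$.

On the cube, put $g=L^{-1/2}e_1$ and $k_j=j!L^{-j/2}e_j$. The identity $e_1e_j=(j+1)e_{j+1}+(L-j+1)e_{j-1}$ gives
\[
k_{j+1}=gk_j-j\big(1-(j-1)/L\big)k_{j-1}.
\]
Thus $k_j$ is a polynomial in $g$ whose coefficients converge to those of $\He_j$. Replacing $\He_j$ by $k_j$ in $r+\delta/2$ proves \eqref{dualineq}, with $c_j=j!c_j'$.
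\end{proof}

\begin{lemma}[Small systems are rarely singular]\label{sing}
Let $V_1,\dots,V_L$ be $Q\times Q$ matrices with $\|V_l\|\le1$ and $V_l^\top V_{l'}=0$ for $l\ne l'$. Let $\tau$ be uniform, and put $N_\tau=\sqrt\kappa\sum_l\tau_lV_l$.
\begin{enumerate}
\item[(a)] Fix $\ell\ge1$ and $0<\gamma_0<1/h_{\ell-1}$. There are $c,C>0$, depending only on $\ell$ and $\gamma_0$, such that for large $L$ and $\kappa\sqrt L\le\gamma_0$,
\[
\PP\big(\sigma_{\min}(I-N_\tau)\le c/\sqrt Q\big)\le CQ/L^\ell.
\]
\item[(b)] If $1\le D\le L/2$ is an integer and $\kappa^2LD\le1/784$, then
\[
\PP\big(\sigma_{\min}(I-N_\tau)\le1/(4\sqrt Q)\big)\le Q\sqrt{L\Big/\tbinom LD}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta$ be the probability that $\sigma_{\min}(I-N_\tau)\le c/\sqrt Q$, and assume $\beta>0$. On this event choose a unit vector $w(\tau)$ with $|(I-N_\tau)w(\tau)|\le c/\sqrt Q$. Elsewhere put $w(\tau)=0$. Define
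\[
\Sigma_S=\E[\tau^Sww^\top],\qquad\Phi=\|\Sigma_\emptyset\|_\F^2,\qquad\Psi=\sum_l\|\Sigma_{\{l\}}\|_\F^2.
\]
Since ${\rm tr}\,\Sigma_\emptyset=\beta$, the Cauchy--Schwarz inequality and Parseval's identity give
\begin{equation}\label{pars}
\sqrt\Phi\ge\beta/\sqrt Q,\qquad\sum_S\|\Sigma_S\|_\F^2=\E|w|^4=\beta.
\end{equation}
Also $\Sigma_\emptyset=\E[(I-N_\tau)ww^\top]+\sqrt\kappa\sum_lV_l\Sigma_{\{l\}}$. The $V_l$ are contractions with orthogonal ranges, so
\begin{equation}\label{key}
\sqrt\Phi\le c\beta/\sqrt Q+\sqrt{\kappa\Psi}.
\end{equation}
Let $\tau'$ be an independent copy of $\tau$, and let $\sigma=(\tau_l\tau_l')_l$. Put $W=\langle w(\tau),w(\tau')\rangle^2$. Then $W\ge0$, and
\begin{equation}\label{four}
\E[W\sigma^S]=\|\Sigma_S\|_\F^2\quad\text{for every }S.
\end{equation}

(a) Choose $\delta>0$ with $\vartheta^2:=\gamma_0(h_{\ell-1}+\delta)<1$. Multiply \eqref{dualineq} by $W$ and take expectations. By \eqref{pars} and \eqref{four}, $0\le\E[We_j(\sigma)]\le\beta$ for each $j$. Hence
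\[
\Psi/\sqrt L\le(h_{\ell-1}+\delta)\Phi+C_1\beta L^{-\ell}.
\]
Substituting in \eqref{key} gives $(1-\vartheta)\sqrt\Phi\le c\beta/\sqrt Q+C_2\sqrt{\beta L^{-\ell}}$. Take $c=(1-\vartheta)/2$. By \eqref{pars}, $c\beta/\sqrt Q\le C_2\sqrt{\beta L^{-\ell}}$, which is the claim.

(b) Take $c=1/4$ and suppose that the bound fails. Then $A:=\beta/\Phi\le Q/\beta$ satisfies $LA^2\le\binom LD$. Let $f$ be the density $\E[W\mid\sigma]/\Phi$ on the cube, averaged over all permutations of the coordinates. By \eqref{pars} and \eqref{four}, its Fourier coefficients are nonnegative and sum to $A$. By symmetry, each coefficient of degree $j$ is at most $A/\binom Lj$.

Apply the noise operator that multiplies the coefficients of degree $j$ by $2^{-j}$. The result is a probability density $f_1$ with $\E[f_1e_1]=\Psi/(2\Phi)$. For $D<j\le L$ we have $4^j\binom Lj\ge\binom LD$. So the part of $f_1$ of degree above $D$ has squared $L^2$ norm at most
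\[
\sum_{j>D}\frac{A^2}{4^j\binom Lj}\le1.
\]
The remaining part therefore has $L^1$ norm at most $2$. Lemma~\ref{facts}(c) gives $\|f_1\|_2\le2e^D+1\le3e^D$. The relative entropy of $f_1$ is thus at most $\log\|f_1\|_2^2\le5D$.

Since $e_1$ is sub-Gaussian with variance proxy $L$, the entropy inequality gives $\E[f_1e_1]\le\sqrt{10LD}$. Hence $\kappa\Psi\le7\kappa\sqrt{LD}\,\Phi\le\Phi/4$. Now \eqref{key} gives $\sqrt\Phi\le\beta/(2\sqrt Q)$, which contradicts \eqref{pars}.
\end{proof}

\section{Proofs of the main theorems}\label{B}

\subsection{From adaptive algorithms to linear systems}

\begin{proposition}\label{red}
Let $\kappa\le1$ and $1\le Q\le n^{1/20}$, and fix $c>0$. Suppose that
\[
\PP_\tau\Big(\sigma_{\min}\Big(I-\sqrt\kappa\sum_l\tau_lV_l\Big)\le c/\sqrt Q\Big)\le\beta_n
\]
for all $Q\times Q$ matrices with $\|V_l\|\le1+n^{-1/3}$ and $V_l^\top V_{l'}=0$ for $l\ne l'$. Then, in the Gaussian model with uniform $\tau$, every algorithm with $Q$ products satisfies
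\[
\PP\big(|\langle\hat x,x\rangle|>n^{0.7}\big)\le\beta_n+o(1).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a simpler oracle.} By linearity, we may assume that the vectors submitted to any one layer are orthonormal. Put $a_t=\langle v_t,x\rangle$. Let $P$ project onto the orthogonal complement of the earlier queries to layer $l_t$. By symmetry of the layer, $(I-P)Y_{l_t}v_t$ is already known. By Lemma~\ref{facts}(a), the conditional law of $PY_{l_t}v_t$ given $x$, $\tau$ and the past is
\[
N\big(\tau_{l_t}\sqrt\kappa\,a_tPx/n,\ (P+v_tv_t^\top)/n\big).
\]
This is the law of $(P\xi_t+\eta v_t)/\sqrt n$, where $\eta$ is an independent standard normal variable and
\begin{equation}\label{oracle}
\xi_t=\tau_{l_t}\sqrt{\kappa/n}\,a_tx+g_t,\qquad g_t\sim N(0,I_n)\text{ fresh}.
\end{equation}
We may therefore give the algorithm $\xi_t$ as its answer. We fix all of its private randomness; the estimates below are uniform in this choice.

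Put $v_{Q+1}=\hat x/\sqrt n$, $a_{Q+1}=\langle v_{Q+1},x\rangle$ and $R=n^{1/5}$. It suffices to bound the probability that $|a_t|>R$ for some $t\le Q+1$.

Let $\mathcal A=n^{-2}\mathbb Z\cap[-2R,2R]$, and let $\bar a_t$ be the point of $\mathcal A$ nearest to $a_t$. Let $\bar\PP$ be the law obtained by using $\bar a_t$ in \eqref{oracle}. Stop both processes at the first $t$ with $|a_t|>R$. The stopped laws have relative entropy at most $Qn^{-4}$. It is therefore enough to work under $\bar\PP$.

\emph{Step 2: the answers hide $\tau$.} Let $\PP_0$ be the law under which the $\xi_t$ are i.i.d.\ $N(0,I_n)$ and independent of $\tau$. Fix $\tau$, and let $x,x'$ be independent label vectors. At each step, the conditional expectation under $\PP_0$ of the product of their two likelihood ratios is
\[
\exp\big(\kappa\bar a_t\bar a_t'\langle x,x'\rangle/n\big)\le\exp\big(4R^2|\langle x,x'\rangle|/n\big).
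\]
The $\chi^2$ divergence of the law of $(\xi_t)_{t\le Q}$ given $\tau$ from $\PP_0$ is thus at most
\[
\E\exp\big(4QR^2|\langle x,x'\rangle|/n\big)-1=o(1),
\]
because $QR^2\le n^{0.45}$. So the laws of $(\tau,\xi_1,\dots,\xi_Q)$ under $\bar\PP$ and $\PP_0$ are $o(1)$ apart in total variation.

Let $\Xi=(\xi_1,\dots,\xi_Q)/\sqrt n$. Under $\PP_0$, with high probability,
\begin{equation}\label{good}
\|\Xi^\top\Xi-I\|\le n^{-0.4},\qquad\max_s\|\xi_s\|_\infty\le\log n,\qquad\max_{s\ge t}|\langle v_t,\xi_s\rangle|\le\log n.
\end{equation}
Define $c_{ts}=\langle v_t,\xi_s\rangle/\sqrt n$ for $s<t$, and $c_{ts}=0$ otherwise. Let $V_l$ be the $Q\times Q$ matrix whose row $t$ is $(c_{ts})_s$ if $l_t=l$, and zero otherwise. These matrices are strictly lower triangular and have disjoint sets of nonzero rows.

The queries to each layer are orthonormal, so \eqref{good} gives
\[
\|V_l\|\le\|\Xi\|+Q\log n/\sqrt n\le1+n^{-1/3}.
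\]
Under $\PP_0$ the $V_l$ are independent of $\tau$. Put $N_\tau=\sqrt\kappa\sum_l\tau_lV_l$. With $\bar\PP$-probability at least $1-\beta_n-o(1)$, both \eqref{good} and the following bound hold:
\begin{equation}\label{inv}
\|(I-N_\tau)^{-1}\|\le\sqrt Q/c.
\end{equation}

\emph{Step 3: new directions have small overlap.} For $t\le Q+1$, let $\Xi_t$ consist of the first $t-1$ columns of $\Xi$. Put
\[
f_t=v_t-\Xi_t\Xi_t^\top v_t,\qquad z_t=\Xi_t\,(\tau_{l_s}\sqrt\kappa\,\bar a_s)_{s<t}.
\]
For a fixed $\alpha\in\mathcal A^Q$, let $\PP^\alpha$ be the law in which $\bar a_s$ is replaced by the constant $\alpha_s$, both in the oracle and in $z_t$. On the event that $(\bar a_s)_s=\alpha$, the joint densities of $(x,\tau,\Xi)$ under $\bar\PP$ and $\PP^\alpha$ coincide.

Under $\PP^\alpha$, the conditional law of $x$ given $\tau$ and $\Xi_t$ is proportional to $e^{\langle z_t,x\rangle}$. It is a product measure with mean $\tanh z_t$, taken coordinatewise. The vector $f_t$ is a function of $\Xi_t$. By Hoeffding's inequality,
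\begin{equation}\label{hoef}
|\langle f_t,x-\tanh z_t\rangle|\le3|f_t|\sqrt{Q\log n}
\end{equation}
fails with $\PP^\alpha$-probability at most $2n^{-4.5Q}$. There are at most $n^{3Q}$ sequences $\alpha$. Summing over $\alpha$ and $t$ shows that \eqref{hoef} holds for all $t$ with high probability under $\bar\PP$.

On \eqref{good} we have $|f_t|\le3$, and $\Xi_t^\top f_t=(I-\Xi_t^\top\Xi_t)\Xi_t^\top v_t$ has norm at most $2n^{-0.4}$. Thus $|\langle f_t,z_t\rangle|\le4n^{-0.4}\sqrt QR=o(1)$. Moreover $\|z_t\|_\infty\le2QR\log n/\sqrt n$, so
\[
|\tanh z_t-z_t|\le\sqrt n\,\|z_t\|_\infty^3=o(1).
\]
Together with \eqref{hoef}, this shows that $\phi_t:=\langle f_t,x\rangle$ satisfies $|\phi_t|\le10\sqrt{Q\log n}$.

\emph{Step 4: the linear system.} Put $b_s=\langle\xi_s,x\rangle/\sqrt n$ and $\zeta_s=\langle g_s,x\rangle/\sqrt n$. With high probability $\max_s|\zeta_s|\le2\sqrt{\log n}$. By construction,
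\[
a_t=\sum_{s<t}c_{ts}b_s+\phi_t,\qquad b_s=\tau_{l_s}\sqrt\kappa\,\bar a_s+\zeta_s.
\]
Suppose that $|a_s|\le R$ for all $s<t$, so that $|\bar a_s-a_s|\le n^{-2}$. Then $(b_s)_{s<t}$ solves the leading principal subsystem of $(I-N_\tau)b=r$, with $|r_s|=O(\sqrt{Q\log n})$.

The system is triangular, so the inverse of this subsystem is a submatrix of $(I-N_\tau)^{-1}$. By \eqref{inv}, $|(b_s)_{s<t}|=O(Q^{3/2}\sqrt{\log n})$. Since $|\Xi_t^\top v_t|\le2$, it follows that $|a_t|=O(Q^{3/2}\sqrt{\log n})<R$. Induction on $t$ completes the proof.
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg}}

\begin{proposition}\label{up}
Fix $\epsilon>0$. In the Gaussian model, suppose that $L^\ell\le n^{1/20}$, that $1+\epsilon\le\kappa\Lambda\le1/\epsilon$, and that $\kappa L\to\infty$. Then, for every $\tau$, Algorithm~\ref{alg} is consistent and uses $O(L^\ell\log n)$ products.
\end{proposition}

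\begin{proof}
Write $J=L^\ell$ and $\mu=\sqrt{\kappa\Lambda}$. Then $q=O(\log n)$ and $\mu^q\asymp n^{1/3}$. The count of products follows from Lemma~\ref{ball}(a). Condition on $x$ and $\tau$.

Let $a_j=U_j^\top x$, and let $B$ be the matrix on $\cH$ with entries $B_{S,S\triangle l}=\sqrt\kappa\,\tau_l\,\omega_{S,S\triangle l}$. If $\Delta={\rm diag}(\tau^S\sqrt{p_S})$, then $B=\sqrt{\kappa/\Lambda}\,\Delta^{-1}M\Delta$. Lemma~\ref{ball}(c) gives
\begin{equation}\label{Bpow}
\|B^i\|\le\sqrt J\,\mu^i\quad(i\ge0),\qquad(B^q)_{\emptyset\emptyset}\ge\mu^q/(2J).
\end{equation}

The matrix $U_{j-1}$ is determined by $U_0$ and the products $G_lU_i$ with $i\le j-2$, and it is orthogonal to those $U_i$. By Lemma~\ref{facts}(a), the vectors $P_jG_lU_{j-1}(S)$, over all pairs $(l,S)$, are conditionally independent $N(0,P_j/n)$. Different columns of $\tilde U_j$ use disjoint pairs, and the squared weights in each column sum to one. Hence
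\[
\tilde U_j=P_j\big(xm_j^\top/n+\Gamma_j/\sqrt n\big),\qquad m_0=0,\quad m_j=Ba_{j-1}.
\]
Here $P_0=I$, and $\Gamma_j$ has i.i.d.\ standard normal entries, independent of the past. The vectors $\zeta_j=\Gamma_j^\top P_jx/|P_jx|$ are therefore i.i.d.\ $N(0,I_H)$. With high probability, for all $j\le q$,
\[
|\zeta_j|\le\sqrt J\log n,\qquad\|\Gamma_j^\top P_j\Gamma_j/n-I\|\le n^{-1/4}.
\]

We show by induction that $|m_j|\le J\mu^j\log^2n$, which is at most $n^{0.39}$. Define $e_j$ by $a_j=m_j+\zeta_j+e_j$, and put $\delta_j=\sum_{i<j}|a_i|^2/n$. Since $|P_jx|^2=n(1-\delta_j)$,
\[
\tilde U_j^\top x=(1-\delta_j)m_j+\sqrt{1-\delta_j}\,\zeta_j.
\]
Suppose that the bound on $m_i$ holds for $i\le j$, and that $|a_i|\le3n^{0.39}$ for $i<j$. Then $\delta_j\le n^{-1/5}$, and
\[
\|\tilde U_j^\top\tilde U_j-I\|\le n^{-1/4}+(|m_j|^2+2|m_j||\zeta_j|)/n\le n^{-1/5}.
\]
Consequently $|e_j|=O(n^{-1/5}J\mu^j\log^2n)$ and $|a_j|\le3n^{0.39}$. Unrolling the recursion gives
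\[
m_{j+1}=\sum_{i\le j}B^{j+1-i}(\zeta_i+e_i).
\]
By \eqref{Bpow}, the terms $\zeta_i$ contribute $O(J\mu^{j+1}\log n)$. The terms $e_i$ contribute
\[
O\big(qJ^{3/2}n^{-1/5}\mu^{j+1}\log^2n\big)\le n^{-1/10}\mu^{j+1}.
\]
This closes the induction.

The same estimate shows that $a_q$ is within $n^{-1/10}\mu^q$ of $\sum_{i\le q}B^{q-i}\zeta_i$. The $\emptyset$ coordinate of this sum is a centred Gaussian variable. Its standard deviation is at least $\mu^q/(2J)$, by \eqref{Bpow}. So, with high probability,
\[
|\langle u,x\rangle|\ge\frac{\mu^q}{J\log n}-n^{-1/10}\mu^q\ge n^{0.28}.
\]

The vector $u$ is orthogonal to every earlier query. Conditionally on the past, therefore,
\[
u^\top Y_lu\sim N\big(\tau_l\sqrt\kappa\,\langle u,x\rangle^2/n,\ 2/n\big).
\]
Since $\kappa\ge1/L\ge n^{-1/20}$, the mean has magnitude at least $n^{-0.465}$. A union bound gives $\hat\tau=\tau$ with high probability.

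Finally, $L^{-1/2}\sum_l\tau_lY_l=\sqrt{\kappa L}\,xx^\top/n+G$, where $G$ is a GOE matrix. With high probability $\|G\|\le3$. Since $\kappa L\to\infty$, the leading eigenvector has squared overlap $1-o(1)$ with $x/\sqrt n$. All other eigenvalues are $o(1)$ times the leading one. The power iterations thus return a unit vector within $o(1)$ of $\pm x/\sqrt n$, and its signs are consistent.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

(i) By Lemma~\ref{ball}(b), $\kappa\Lambda$ converges to $h_\ell\lim\gamma>1$. Also $\kappa L=\gamma\sqrt L\to\infty$. Proposition~\ref{up} gives the upper bound.

For the lower bound, choose $\gamma_0$ strictly between $\lim\gamma$ and $1/h_{\ell-1}$. Put $\nu=1+n^{-1/3}$, and apply Lemma~\ref{sing}(a) to $V_l/\nu$ and $\kappa\nu^2$. The hypothesis of Proposition~\ref{red} then holds with $\beta_n=CQ/L^\ell=o(1)$.

(ii) For $\ell=\lceil8/\gamma^2\rceil$ and large $L$, we have $\ell\le9/\gamma^2\le L/2$. Lemma~\ref{ball}(b) gives $2\le\kappa\Lambda\le6$, and $\kappa L\ge L^{1/4}$. So Proposition~\ref{up} applies.

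For the lower bound, take $c=1/25600$ and $D=\lfloor1/(1600\gamma^2)\rfloor$. Then $8\le D\le\sqrt L$ and $Q\le L^{c/\gamma^2}\le L^{D/8}$. Also $\binom LD\ge(L/D)^D\ge L^{D/2}$. Lemma~\ref{sing}(b), with the same rescaling by $\nu$, gives
\[
\beta_n\le L^{D/8+1/2-D/4}\le L^{-1/2}.
\]
Proposition~\ref{red} completes the proof.\qed

\subsection{Proofs of Theorem~\ref{binary} and Corollary~\ref{cor}}

The running time was bounded in Section~\ref{sec:cyc}. Fix $\tau$ and $l$. Put $\pi=|\mathcal C|/n^t$ and $N=|\mathcal W_l|$. Since $k\ge2t$,
\[
\pi\ge e^{-t^2/k}(1-k/n)^t\ge n^{-1/10}.
\]
By symmetry between the layers and Lemma~\ref{ball}(c),
\[
N=(M^{t+1})_{\emptyset\emptyset}/L\ge\Lambda^t/(HL).
\]
The product of the signs $x_ix_j$ around a cycle is one, and the product of the $\tau_{w_s}$ is $\tau_l$. By \eqref{mom}, every term of \eqref{Z} has conditional mean $\tau_l(\sqrt\kappa/n)^t$. Hence $\E Z_l=\tau_l\pi N\kappa^{t/2}$.

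Consider two terms $(i,w)$ and $(i',w')$. Let $F$ be the set of variables that they share; a variable is a node pair together with a layer. Put $f=|F|$. If $F$ is empty, the covariance is zero. Otherwise the covariance is at most the expected product. The signs on the unshared variables multiply to one, so by \eqref{mom} this expectation equals
\[
n^{-f}(\kappa/n^2)^{t-f}\ \E\prod_{(l',ab)\in F}(1+\theta'\tau_{l'}x_ax_b).
\]
If $f<t$, then $F$ is a forest and the last factor equals one. If $f=t$, the last factor is at most two.

For each $(i,w)$, at most $2t$ terms have $f=t$. These pairs contribute at most $4t\pi N$ to the variance.

Now suppose that $F$ consists of $r\ge1$ vertex-disjoint paths, which cover $f+r$ nodes. Given $(i,w)$, there are at most $t^{2r}$ ways to choose the paths, and at most $(2t)^r$ ways to place them in the second cycle. There are at most $n^{t-f-r}$ choices for the other nodes of that cycle.

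The unprescribed positions of $w'$ form at most $r+1$ intervals. From any set in $\cH$, there are at most $\sqrt H\Lambda^m$ walks of length $m$ in $\cH$. Thus there are at most $H^r\Lambda^{t-f}$ choices for $w'$. Since $\kappa\Lambda\ge1$, all such pairs together contribute at most
\[
\pi N(\kappa\Lambda)^t\sum_{r\ge1}(2t^3H/n)^r\le4\pi N(\kappa\Lambda)^t\,t^3H/n.
\]
Combining the two cases, and using $(\kappa\Lambda)^t\ge\sqrt n$,
\[
\frac{{\rm Var}\,Z_l}{(\E Z_l)^2}\le\frac{\Lambda^t}{\pi N}\Big(\frac{4t}{(\kappa\Lambda)^t}+\frac{4t^3H}{n}\Big)=O\big(n^{-0.3}\log n\big).
\]
Chebyshev's inequality and a union bound over $L\le n^{1/20}$ layers give $\hat\tau=\tau$ with high probability.

For the labels, put $\bar Y=L^{-1/2}\sum_l\tau_lY_l$ and $E=\bar Y-\E[\bar Y\mid x]$. Note that $\E[\bar Y\mid x]=\sqrt{\kappa L}(xx^\top-I)/n$. For $s,s'\in\{\pm1\}^n$, the quantity $s^\top Es'$ is a sum of conditionally independent centred terms. They are bounded by $4/\sqrt{\kappa L}$ and have total variance at most $4n$. Bernstein's inequality and a union bound give $\max_{s,s'}s^\top Es'=O(n)$ with high probability.

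By Lemma~\ref{facts}(d), $|\langle E,X\rangle|=O(n)$ uniformly over feasible $X$. Comparing the maximizer $\hat X$ with $xx^\top$ yields
\[
x^\top\hat Xx\ge n^2\big(1-O(1/\sqrt{\kappa L})\big).
\]
Since $\hat X\succeq0$ and ${\rm tr}\,\hat X=n$, its leading eigenvector is within $o(1)$ of $\pm x/\sqrt n$. This proves Theorem~\ref{binary}.

For Corollary~\ref{cor}, take $\ell=\lfloor\log n/(20\log L)\rfloor$. Then $L^\ell\le n^{1/20}$ and $\log n/(40\log L)\le\ell\le L/2$. By Lemma~\ref{ball}(b),
\[
\kappa\Lambda\ge\kappa\sqrt{\ell L/2}\ge18/\sqrt{80}>2.
\]
Also $\kappa L\ge18\sqrt{\log L}\to\infty$. Theorem~\ref{binary} applies with $\epsilon=1$.\qed

\section{Auxiliary lemmas}\label{C}

\begin{lemma}\label{facts}
The following facts are standard.
\begin{enumerate}
\item[(a)] \emph{Gaussian conditioning} \citep{SER}. Let $G_1,\dots,G_L$ be independent GOE matrices. Suppose that an adaptive procedure has observed $G_lv$ for the vectors $v$ in a subspace $E_l$, for each $l$. Let $P_l$ project onto $E_l^\perp$. Conditionally on the observations, the matrices $P_lG_lP_l$ are independent, and each has the law of $P_lGP_l$ for a fresh GOE matrix $G$.
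\item[(b)] \emph{Gauss quadrature} \citep{Sze}. Let $g_1,\dots,g_\ell$ be the zeros of $\He_\ell$, and let $g\sim N(0,1)$. There are positive weights $w_i$ such that $\E f(g)=\sum_iw_if(g_i)$ for every polynomial $f$ of degree at most $2\ell-1$.
\item[(c)] \emph{Hypercontractivity} \citep[Theorem~9.22]{OD}. If $f:\{\pm1\}^L\to\R$ has degree at most $D$, then $\|f\|_2\le e^D\|f\|_1$ under the uniform measure.
\item[(d)] \emph{Grothendieck's inequality} (see \citealp{GV}). If $X\succeq0$ has unit diagonal, then $|\langle E,X\rangle|\le2\max_{s,s'\in\{\pm1\}^n}s^\top Es'$ for every real matrix $E$.
\end{enumerate}
\end{lemma}

\end{document}
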